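# Consequences of Combining Incomplete Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that optimizes a proxy mentioning only $J$ of the $L$ attributes its principal values may sacrifice the rest. A natural remedy is to supply a probability distribution over many such proxies and let the agent optimize their worst case, mean or median. We determine what each remedy can guarantee. In our model, utility is concave, increasing, and zero when every attribute is at its floor. The resource constraint is convex, and the principal knows it only up to a range. A guarantee is a fraction of the optimal utility, in the worst case over utilities, ranges and constraints. We show that: 1) worst-case aggregation guarantees nothing; 2) the mean guarantees exactly $1/L$ for every $J<L$, so tailored proxies that omit a single attribute do no better than the classical single-attribute logarithms; and 3) the median guarantees exactly $1/L$ when $J\le L-2$, but can reproduce the true utility when $J=L-1$. If the constraint need not be convex, each $1/L$ becomes $0$.

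## 1 Introduction

In an old Indian parable, several blind men examine an elephant. One feels the trunk and reports a snake, and another feels a leg and reports a tree. The usual moral is that they should have pooled their reports. The parable does not say how to pool them, or whether pooling would have been enough.

Designers of AI systems face the same question. Zhuang and Hadfield-Menell [18] model a principal who cares about $L$ attributes of a resource-constrained world, but whose instructions to an agent can mention only $J<L$ of them. They give conditions under which optimizing any such *incomplete* proxy is arbitrarily costly. Their remedies are to hold the omitted attributes fixed or to revise the proxy over time.

A limit on each proxy does not limit how many proxies there are. A principal could prepare many audits, each inspecting a few attributes, and conceal which one will be used. She could also train against an ensemble of narrow reward models. The agent would then have no attribute that it can safely ignore. Can many incomplete proxies do the work of a complete one, and how much does it help to make each of them less incomplete?

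We answer this for a principal who knows her own concave, increasing utility but not which tradeoffs the agent will find feasible. Table 1 gives the fraction of optimal utility that her best ensemble secures in the worst case.

| Aggregation rule | $1\le J\le L-2$ | $J=L-1$ |
|---|---|---|
| Worst case | $0$ | $0$ |
| Mean | $1/L$ | $1/L$ |
| Median | $1/L$ | $1$ |

*Table 1: The value of each rule, as defined in Section 2, under convex constraints. Without convexity, the entries $1/L$ become $0$ and the others are unchanged.*

That $1/L$ is attainable follows from a classical property of proportional fairness. Our contributions are: 1) an explicit utility for which no mean of incomplete proxies beats $1/L$ by more than a prescribed margin; 2) the same limit for medians when each proxy omits two attributes; and 3) an exact representation of every utility in our class as a median of incomplete proxies. In this worst-case sense, enlarging the proxies from one attribute to $L-2$ gains nothing under any of the three rules.

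### 1.1 Related Work

**Incomplete Objectives.** Our model is built on [18], which treats one proxy at a time. Wang and Huang [17] derive underinvestment in unevaluated dimensions, and Gan and Li [10] combine limited instructions with guardrails. The closest recent work is by Cross et al. [5], who take up Neth's suggestion to study proxies that respond to every attribute. For a bounded feasible set, they show that *some* such proxy is catastrophic exactly when some Pareto-optimal state is bad. We let the principal choose the *best* objective that can be assembled from incomplete parts, and compute its loss.

**Uncertain Rewards.** Inverse reward design plans against the worst case in a set of plausible rewards [11]. Experiments with reward model ensembles find that they reduce overoptimization [4], but need not eliminate it [9]. We are not aware of earlier tight guarantees for ensembles of incomplete proxies.

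**Opaque Contracts.** Ederer, Holden and Meyer [8] show that hiding the coefficients of a linear contract can reduce gaming in a two-task model. Dütting et al. [7] study agents who evaluate a set of contracts by its worst member. Our worst case over the agent's options is in the spirit of Carroll [2].

**Techniques.** The logarithmic objective is Kelly's proportional fairness [12]. We build utilities as minima of linear functions, as Afriat does [1]. The proof of Theorem 1 is a cancellation argument of the kind used in additive measurement [15], with labels given by resilient functions [3]. The proof of Theorem 2 counts perceptrons of bounded order [13], in the spirit of Vitushkin's work on superpositions [16].

## 2 A Model of Proxy Ensembles

Following [18], we call the principal the human and the agent the robot. Throughout, $1\le J<L$. Inequalities, quotients and exponentials of vectors are taken coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is a standard basis vector.

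### 2.1 Model Specification

#### 2.1.1 Human Model

**Attribute Space.** We measure each attribute from its floor, so states lie in $\mathbb R_+^L$. An *attribute space* is a set $\mathcal S=\{s\ge0: C(s)\le0\}$, where $C$ is continuous and strictly increasing in each attribute. Unless we say otherwise, $C$ is convex.

**Range.** The space has *range* $K\ge1$ if $K^{-1}\mathbf 1\in\mathcal S\subseteq[0,K]^L$. The human knows $K$ but not $\mathcal S$.

**Utility Function.** A *utility* $U:\mathbb R_+^L\to\mathbb R_+$ is continuous, concave and strictly increasing in each attribute, with $U(0)=0$. We write $U^*(\mathcal S)=\max_{\mathcal S}U$.

Concavity of $U$ and convexity of $C$ are also assumed for the mitigations in [18].

#### 2.1.2 Robot Model

**Proxy Ensemble.** A *proxy* is a real-valued function on positive states that depends only on $s_{\mathcal J}=(s_j)_{j\in\mathcal J}$, for a *proxy set* $\mathcal J$ with $1\le|\mathcal J|\le J$. It is continuous and strictly increasing in these attributes. An *ensemble* is a random proxy $\tilde U$, with a possibly random proxy set. The human chooses its distribution, which may depend on $U$ and $K$ and may have infinite support.

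**Aggregation Rule.** The robot's objective $F$ is one of the following, and is required to be finite:

- the *worst case*, $F(s)=\inf\tilde U(s)$ over all members of the ensemble;
- the *mean*, $F(s)=\mathbb E\,\tilde U(s)$;
- the *median*, $F(s)=\max\{c:\Pr[\tilde U(s)\ge c]\ge\frac12\}$.

In each case $F$ is nondecreasing.

**Complete Optimization.** An *optimization sequence* is a sequence of positive states $s^{(n)}\in\mathcal S$ along which $F$ tends to its supremum over the positive states of $\mathcal S$.

The *guarantee* of $F$ is
$$g_K(U,F)=\inf\ \liminf_{n\to\infty}\frac{U(s^{(n)})}{U^*(\mathcal S)},$$
where the infimum is over all attribute spaces of range $K$ and all their optimization sequences. The *value* of an aggregation rule is $\inf_{U,K}\sup g_K(U,F)$, where the supremum is over ensembles.

### 2.2 Example: Auditing a Recommender

In the recommender example of [18], utility is the sum of four attributes: revenue, engagement quality, diversity and community well-being. Suppose the constraint is $\sum_i c_is_i^2\le100$ with unknown costs $c_i>0$, and that each audit inspects one attribute chosen uniformly at random.

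If the audit scores $s_i$, the mean score is $U/4$, and a robot maximizing the mean is perfectly aligned. This relies on $U$ being additive. If the audit scores $\log s_i$, the robot spends a quarter of its budget on each attribute. That is usually suboptimal, but it secures a quarter of the optimum for every utility.

When the attributes interact, one would expect carefully designed audits of three attributes to secure much more than a quarter. The next section shows that for some utilities and convex constraints they cannot.

## 3 Overoptimization

Our negative results turn a guarantee into statements about which states the robot prefers.

**Lemma 1.** *Suppose $g_K(U,F)>\rho$ and $\mathcal S$ has range $K$. If $x\in\mathcal S$ is positive and $U(x)\le\rho U^*(\mathcal S)$, then some positive $y\in\mathcal S$ has $F(y)>F(x)$ and $U(y)>\rho U^*(\mathcal S)$.*

*Proof.* The constant sequence at $x$ cannot be an optimization sequence, so $F(x)$ is below the supremum of $F$. Take $y$ far enough along any optimization sequence. ∎

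We apply this to spaces in which one attribute competes with all the others. For $x>0$, $M>1$ and $0<\eta\le\frac12$, let $\mathcal S(x,i,M,\eta)$ consist of the $y\ge0$ with
$$\frac1M\frac{y_i}{x_i}+\Big(1-\frac1M\Big)\Big[(1-\eta)\max_{j\ne i}\frac{y_j}{x_j}+\frac{\eta}{L-1}\sum_{j\ne i}\frac{y_j}{x_j}\Big]\le1. \tag{1}$$
This is a convex attribute space containing $x$.

**Proposition 1.** *Let $U(s)=\sum_js_j$ and $K\ge4$. The worst case $F$ of any ensemble has $g_K(U,F)\le 2L/K$.*

*Proof.* Let $F_i$ be the infimum of the members that omit attribute $i$. Then $F=\min_iF_i$, so $F(\mathbf 1)=F_i(\mathbf 1)$ for some $i$. Hence $F(y)>F(\mathbf 1)$ requires $y_j>1$ for some $j\ne i$.

In $\mathcal S=\mathcal S(\mathbf 1,i,K,1/K)$, each attribute other than $i$ is at most $(1-1/K)^{-2}\le2$. The space has range $K$, and $U^*(\mathcal S)\ge K$. If $y\in\mathcal S$ and $F(y)>F(\mathbf 1)$, then (1) gives $y_i\le K(1-(1-1/K)^2)\le2$, so $U(y)\le2L$. Lemma 1 with $x=\mathbf 1$ now rules out $g_K>2L/K$. ∎

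At any given state, a pessimistic robot is indifferent to gains in some attribute. The mean and median can respond to every attribute everywhere, so they need a finer argument.

### 3.1 Forced Trades

We construct utilities for which, in each of several distant regions, one attribute is the bottleneck. To beat $1/L$, the robot must devote more than a $1/L$ share of its resources to that attribute. This forces it to accept a trade that lowers the product of the attributes. One such trade for each attribute adds up to a loss in every attribute.

Fix $\varepsilon\in(0,1]$ and set
$$B=\lceil26/\varepsilon\rceil,\qquad u=\frac{\log L}{L-1},\qquad a=2B\log L,$$
$$\sigma=\frac\varepsilon8,\qquad \delta=\frac{\sigma e^{-2a}}{2L^2},\qquad P=2a+\log\frac{L}{\sigma\delta}.$$
Then $uLB\le a$ and $P=O(\varepsilon^{-1}\log L)$. For $t\in\mathbb R^L$, let $\bar t$ be the average coordinate, and let $\operatorname{sp}(t)=\max_jt_j-\min_jt_j$ be the *spread*. In logarithmic coordinates, the trades and their partial sums are
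$$v_i=u\big((LB-1)\mathbf e_i-B\mathbf 1\big),\qquad z_0=0,\qquad z_i=v_1+\dots+v_i.$$
Every $v_i$ and $z_i$ has spread and sup norm at most $a$, and
$$z_L=-u\mathbf 1. \tag{2}$$

A *design* is a finite set of *sites* $k\in\mathbb R^L$ with *labels* $\lambda(k)\in\{1,\dots,L\}$, such that every ordered pair of sites satisfies one of the following:

- $k-k'$ is a multiple of $\mathbf 1$ and $\lambda(k)=\lambda(k')$;
- $\max_j(k_j-k'_j)-(\bar k-\bar k')\ge P$.

The utility of a design is
$$U(s)=\min_k\ell_k(s),\qquad \ell_k(s)=e^{\bar k}\Big(s_{\lambda(k)}e^{-k_{\lambda(k)}}+\delta\sum_js_je^{-k_j}\Big).$$
It is concave, piecewise linear, strictly increasing and homogeneous of degree one. Pairs of the first kind have $\ell_k=\ell_{k'}$.

**Lemma 2.** *Let $U$ be the utility of a design, and let $F$ be any nondecreasing objective with $g_K(U,F)>(1+\varepsilon)/L$. Suppose that $k$ is a site, $\operatorname{sp}(t-k)\le a$, and $\|t\|_\infty+a+\log(2L)\le\log K$. Then*
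$$F\big(\exp(t+v_{\lambda(k)})\big)>F(\exp t).$$

*Proof.* Write $i=\lambda(k)$ and $\rho=(1+\varepsilon)/L$.

**First part: utility near the site.** Let $x=\exp t'$ with $\operatorname{sp}(t'-k)\le2a$. Put $w_j=x_je^{-k_j}$ and $\kappa=\kappa(x)=e^{\bar k}w_i$. Every ratio $w_j/w_i$ lies in $[e^{-2a},e^{2a}]$. By the choice of $\delta$,
$$\kappa\frac{y_i}{x_i}\le\ell_k(y)\le\kappa\Big(\frac{y_i}{x_i}+\sigma\Big)\qquad\text{for }0\le y\le2Lx. \tag{3}$$
If $\ell_{k'}\ne\ell_k$, then some $j$ has $\bar k'+k_j-k'_j\ge\bar k+P$. Therefore
$$\ell_{k'}(x)\ge\delta w_je^{\bar k'+k_j-k'_j}\ge\delta e^{P-2a}\kappa=L\kappa/\sigma. \tag{4}$$
In particular,
$$\kappa(x)\le U(x)\le(1+\sigma)\kappa(x). \tag{5}$$

**Second part: one step.** Suppose also that $\|t'\|_\infty+\log(2L)\le\log K$. Let $\mathcal S=\mathcal S(x,i,L,\eta)$, where
$$1-\eta=\exp\Big(-\frac{\varepsilon^2}{36(L-1)}\Big).$$
Every $y\in\mathcal S$ satisfies $y\le2Lx$, so $\mathcal S$ has range $K$.

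The state $y^*$ with $y^*_i=L(1-\sigma)x_i$ and $y^*_j=\sigma x_j$ for $j\ne i$ is feasible, and $y^*\ge\sigma x$. By (3) and (4), $U(y^*)\ge L(1-\sigma)\kappa$. Hence
$$\rho U^*(\mathcal S)\ge(1+\varepsilon)(1-\sigma)\kappa\ge(1+3\varepsilon/4)\kappa\ge U(x).$$
Lemma 1 gives a positive $y\in\mathcal S$ with $F(y)>F(x)$ and $U(y)>(1+3\varepsilon/4)\kappa$. By (3), $y_i/x_i>1+\varepsilon/2$. Thus $\alpha=\log(y_i/x_i)$ lies in $[\varepsilon/3,\log L]$.

For $j\ne i$, constraint (1) gives $(1-\eta)y_j/x_j\le1-(e^\alpha-1)/(L-1)$. Taking logarithms and using $\alpha\ge\varepsilon/3$,
$$\log\frac{y_j}{x_j}\le\frac{-\alpha-\alpha^2/2+\varepsilon^2/36}{L-1}\le-\gamma\alpha,\qquad\text{where }\gamma=\frac{1+\varepsilon/12}{L-1}.$$
Set $d=\mathbf e_i-\gamma\sum_{j\ne i}\mathbf e_j$. Then $y\le\exp(t'+\alpha d)$, so
$$F(\exp(t'+\alpha d))>F(\exp t').$$

**Third part: iteration.** Start at $t$, and repeat this step from $t'=t+\tau d$ for as long as $\tau<\tau_0=uB/\gamma$. The step is available, because for such $\tau$ the spread and sup norm of $\tau d$ are at most $\tau_0(1+\gamma)\le uLB\le a$. After finitely many steps we reach $\tau\in[\tau_0,\tau_0+\log L]$ with $F(\exp(t+\tau d))>F(\exp t)$.

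It remains to check that $\tau d\le v_i$. For $j\ne i$, we have $-\gamma\tau\le-uB=(v_i)_j$. In coordinate $i$,
$$\tau\le\frac{B\log L}{1+\varepsilon/12}+\log L\le\Big(B-\frac{B\varepsilon}{13}+1\Big)\log L\le(B-1)\log L\le B\log L-u=(v_i)_i.\qquad∎$$

The lemma uses no concavity or continuity of $F$, so it also applies to proxies with sharp quotas or thresholds.

### 3.2 The Mean

We now choose the labels so that no incomplete view of a site carries information about its bottleneck.

**Theorem 1.** *For every $L\ge2$ and $\varepsilon\in(0,1]$, there are an explicit utility $U$ and a range $K=L^{O(L^2/\varepsilon)}$ such that the mean $F$ of every ensemble with $J\le L-1$ satisfies*
$$g_K(U,F)\le\frac{1+\varepsilon}{L}.$$
*If $L$ is a power of two and $J<L/4$, the same bound holds for another explicit utility with $K=L^{O(1/\varepsilon)}$.*

*Proof.* Call a design *hidden* if, for a uniformly random site $k$, the label $\lambda(k)$ is uniform and is independent of $k_{\mathcal J}$ whenever $|\mathcal J|\le J$. Take a hidden design, set $\log K=\max_k\|k\|_\infty+2a+\log(2L)$, and suppose $g_K(U,F)>(1+\varepsilon)/L$.

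Grouping the members by proxy set gives $F(s)=\sum_{\mathcal J}f_{\mathcal J}(s_{\mathcal J})$. Define $G(z)=\mathbb E\,F(\exp(k+z))$. Each term of $F(\exp(k+z))$ is independent of the label, so
$$G(z)=\mathbb E\big[F(\exp(k+z))\mid\lambda(k)=i\big]\qquad\text{for all }z\text{ and }i.$$
Apply Lemma 2 with $t=k+z_{i-1}$ at every site labeled $i$, and average. This gives $G(z_i)>G(z_{i-1})$ for $i=1,\dots,L$. By (2), $G(-u\mathbf 1)>G(0)$, which is impossible because $F$ is nondecreasing. It remains to construct the designs.

**First design.** The sites are $k=LPn$ for $n\in\{1,\dots,L\}^L$, with $\lambda(k)\equiv\sum_jn_j\pmod L$. If $n-n'$ is constant, the labels agree. Otherwise its maximum exceeds its average by at least $1/L$. So this is a design. Given any $L-1$ coordinates of $n$, the remaining one makes the label uniform, so the design is hidden. Here $\|k\|_\infty\le L^2P$.

**Second design.** Let $L=2^q$, and group the attributes into pairs indexed by $p\in\mathbb F_2^{q-1}$. For each choice of bits $(\beta_p)$, take the site whose coordinates on pair $p$ are $(P\beta_p,P(1-\beta_p))$. Identify the labels with $\mathbb F_2^q$, and label this site $\sum_p\beta_p(1,p)$. Distinct sites have the same average and $\max_j(k_j-k'_j)=P$, so this is a design.

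A nonzero linear functional of the label equals $\sum_{p\in A}\beta_p$, where $A$ is the support of a nonzero affine function on $\mathbb F_2^{q-1}$. Thus $|A|\ge L/4>J$, while $k_{\mathcal J}$ reveals at most $J$ bits. Given $k_{\mathcal J}$, every such functional is therefore unbiased, so the label is uniform. Here $\|k\|_\infty\le P$. ∎

Only the sum $F$ had to be nondecreasing in this proof. Giving some proxies negative weights, for instance to correct for double counting, does not help as long as the total remains nondecreasing.

### 3.3 The Median

A median is not a sum, so the cancellation above is unavailable. However, each of its upper contour sets is cut out by a sum. If every proxy omits two attributes, there are too few such sets to respect all possible labelings.

We use a standard fact [6, 14]: if $\mathcal H$ is a $D$-dimensional vector space of real functions on a set of $m$ points, then there are at most $(m+1)^D$ distinct sets $\{h\ge0\}$ with $h\in\mathcal H$.

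**Theorem 2.** *For every $L\ge3$ and $\varepsilon\in(0,1]$, there are a utility $U$ and a range $K$ such that the median $F$ of every ensemble with $J\le L-2$ satisfies $g_K(U,F)\le(1+\varepsilon)/L$.*

*Proof.* Let $Q=u\lceil LP/u\rceil$, and let $N$ be a large integer. Take the $N^{L-1}$ sites $k=Qn$ with $n\in\{0,\dots,N-1\}^{L-1}\times\{0\}$. The difference of two distinct such $n$ is a nonconstant integer vector, so every labeling gives a design. Set
$$R=QN+3a,\qquad\Gamma=u\mathbb Z^L\cap[-R,R]^L,\qquad\log K=R+a+\log(2L).$$
Call a labeling *easy* if some median $F$ has $g_K(U,F)>(1+\varepsilon)/L$ for its utility. We show that not every labeling is easy. To each median $F$, associate the set
$$\Omega=\{t\in\Gamma:F(\exp t)\ge F(\mathbf 1)\}.$$

**First part: there are few sets $\Omega$.** Let $h_{\mathcal J}(t_{\mathcal J})$ be the probability that the proxy set is $\mathcal J$ and $\tilde U(\exp t)\ge F(\mathbf 1)$. By the definition of the median,
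$$\Omega=\Big\{t\in\Gamma:\sum_{\mathcal J}h_{\mathcal J}(t_{\mathcal J})-\tfrac12\ge0\Big\}.$$
With $L$ and $\varepsilon$ fixed, each coordinate takes $O(N)$ values on $\Gamma$. Sums of functions of at most $L-2$ coordinates therefore form a space of dimension $O(N^{L-2})$ on $O(N^L)$ points. Over all ensembles, at most $\exp(O(N^{L-2}\log N))$ sets $\Omega$ occur.

**Second part: each $\Omega$ serves few labelings.** Suppose $F$ witnesses that $\lambda$ is easy. Lemma 2 at the site $0$, with $t=-v_{\lambda(0)}$, gives $F(\exp(-v_{\lambda(0)}))<F(\mathbf 1)$. By monotonicity, no $t\le-a\mathbf 1$ belongs to $\Omega$.

From each site $k$, follow the walk that takes the steps $v_1,\dots,v_L$ in order and repeats them for $\lceil(QN+a)/u\rceil$ cycles. By (2), every point $t$ of the walk lies in $\Gamma$ and has $\operatorname{sp}(t-k)\le a$. The walk starts in $\Omega$, since $k\ge0$. It ends outside $\Omega$, since its endpoint is at most $-a\mathbf 1$.

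Let $v_i$ be the first step that leaves $\Omega$. The index $i$ is determined by $k$ and $\Omega$. By Lemma 2, a step $v_{\lambda(k)}$ increases $F$ and cannot leave $\Omega$, so $\lambda(k)\ne i$. Thus $\Omega$ excludes one label at every site, and it serves at most $(L-1)^{N^{L-1}}$ labelings.

The fraction of labelings that are easy is therefore at most
$$\exp\big(O(N^{L-2}\log N)\big)\,(1-1/L)^{N^{L-1}},$$
which tends to $0$ as $N\to\infty$. ∎

The threshold $\frac12$ played no special role, so the same proof covers every other quantile.

### 3.4 Nonconvex Constraints

The overoptimization theorem of [18] does not assume convexity. In that generality, even the fraction $1/L$ is lost.

**Theorem 3.** *If attribute spaces may be nonconvex, then the mean has value $0$ for $J\le L-1$, and the median has value $0$ for $J\le L-2$.*

*Proof.* We show that the conclusion of Lemma 2 now follows from $g_K(U,F)>\rho'=8L^{1-B}$. The proofs of Theorems 1 and 2 use the guarantee only through that lemma. They therefore give the bound $\rho'$, which tends to $0$ with $\varepsilon$.

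Take $k$ and $t$ as in the lemma, with $i=\lambda(k)$. Put $x=\exp t$ and $x'=\frac12\exp(t+v_i)$. Define
$$c_x(y)=\frac12\max_j\frac{y_j}{x_j}+\frac1{2L}\sum_j\frac{y_j}{x_j},\qquad C=\min(c_x,c_{x'})-1.$$
The resulting space $\mathcal S$ contains $x$ and $x'$, and each of its states is at most $2x$ or at most $2x'$. Hence it has range $K$.

Estimate (5) applies at both $x$ and $2x'$, and $(v_i)_i\ge(B-1)\log L$. By homogeneity,
$$U(2x)\le4\kappa(x),\qquad U(x')\ge\tfrac12L^{B-1}\kappa(x).$$
So $U(x)\le U(2x)\le\rho'U^*(\mathcal S)$. Lemma 1 gives $y\in\mathcal S$ with $F(y)>F(x)$ and $U(y)>U(2x)$. The last inequality excludes $y\le2x$. Thus $y\le2x'$, and $F(2x')>F(x)$, as required. ∎

## 4 Mitigations

We now give ensembles that attain the positive entries of Table 1.

### 4.1 Logarithmic Proxies

The first ensemble needs no knowledge of $U$. The argument for the mean is the standard one for proportional fairness [12].

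**Proposition 2.** *Under convex constraints, for every $K$ there are ensembles with $J=1$, one for the mean and one for the median, that guarantee $1/L$ for all utilities simultaneously.*

*Proof.* For the mean, use $\log s_i$ with $i$ uniform, so that $F(s)=\frac1L\sum_i\log s_i$. This function is strictly concave, and on $\mathcal S$ it tends to $-\infty$ as any attribute tends to $0$. Hence every optimization sequence converges to its unique maximizer $x$. First-order optimality gives $\sum_iy_i/x_i\le L$ for every $y\in\mathcal S$. So $x\ge y/L$, and concavity gives $U(x)\ge U(y/L)\ge U(y)/L$.

For the median, use $\log s_i+\xi$, where $\xi$ is independent of $i$ and uniform on $[-2M,2M]$, with $M=2L\log K+1$. Suppose all $|\log s_i|\le M$. Then $c\mapsto\Pr[\tilde U(s)\ge c]$ equals $\frac12$ at $c=\frac1L\sum_i\log s_i$ and is strictly decreasing there. The median therefore agrees with the previous objective.

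At any other positive feasible state, raise every attribute below $e^{-M}$ to $e^{-M}$. By monotonicity, both objectives at the original state are at most
$$\frac{-M+(L-1)\log K}{L}\le-\log K-\frac1L.$$
Both equal $-\log K$ at the feasible state $K^{-1}\mathbf 1$. The two objectives thus have the same optimization sequences. ∎

### 4.2 Bracketing Proxies

Theorem 2 leaves open the median with $J=L-1$. In this case we can pair a proxy for the last attribute with a proxy for all the others, so that the true utility always lies between their scores.

**Theorem 4.** *For every utility $U$, there is an ensemble with $J=L-1$ whose median equals $U$ at every positive state. Its guarantee is $1$ for every range, with or without convexity of the constraint.*

*Proof.* Write $s=(s',s_L)$. Since $U(s',\cdot)$ is concave and nonnegative, the positive ratio $U(s',y)/y$ is nonincreasing in $y>0$. Hence $U(s',y)/y^2$ decreases strictly and continuously from $\infty$ to $0$. For each $\xi>0$, there is therefore a unique $y_\xi(s')>0$ with
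$$U\big(s',y_\xi(s')\big)=\xi\,y_\xi(s')^2.$$
By continuity and strict monotonicity of $U(s',y)/y^2$ in each argument, this root is continuous, strictly increasing in each coordinate of $s'$, and strictly decreasing in $\xi$. Define the proxies
$$\tilde U^1_\xi(s')=U\big(s',y_\xi(s')\big),\qquad\tilde U^2_\xi(s_L)=\xi s_L^2.$$
Draw $\xi$ from the standard exponential distribution, and choose between the two proxies with an independent fair coin.

Fix a positive state $s$, and let $\xi^*=U(s)/s_L^2$. Then $y_{\xi^*}(s')=s_L$, so both scores equal $U(s)$ at $\xi=\xi^*$. The first score is strictly decreasing in $\xi$ and the second is strictly increasing. Therefore
$$\Pr[\tilde U(s)\ge U(s)]=\tfrac12\Pr[\xi\le\xi^*]+\tfrac12\Pr[\xi\ge\xi^*]=\tfrac12.$$
Raising the threshold above $U(s)$ does not increase the first term and strictly decreases the second. So the median is $U(s)$. ∎

This completes Table 1. For the first utility of Theorem 1, the median of this ensemble is perfectly aligned, while no ensemble has a mean that guarantees more than $(1+\varepsilon)/L$. Writing the ensemble down requires full knowledge of $U$, so the theorem concerns what incomplete proxies can express. It does not make preferences easier to elicit.

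## 5 Conclusion and Further Work

We have determined the value of combining incomplete proxies by their worst case, mean and median. Under convex constraints, randomizing over single attributes limits the loss to a factor of $L$. In the worst case, larger proxies do not improve this factor, except that a median of proxies with up to $L-1$ attributes can be exact.

Our hard utilities have bottlenecks that change from region to region, and additive utilities lose nothing under the mean. It would be useful to know the values for classes between these extremes. The dependence on the range is also open: we obtain a polynomial range for the mean when $L$ is a power of two and $J<L/4$, but our other constructions for the mean and median use much larger ranges. Finally, we have not treated rules that average the lower tail of the scores, or ensembles that the human revises after watching the robot.

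## Broader Impact

Developers often combine narrow evaluations and take comfort when every concern is covered by at least one of them. In our model, such coverage can coexist with large losses, even when the evaluations are designed with full knowledge of the principal's values. The scale of the scores and the rule for combining them deserve as much scrutiny as the list of attributes. These are worst-case results about complete optimization, and they do not predict the losses of any particular deployed system.
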